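# OPTIMAL WORST-CASE AND GENERIC CONVERGENCE RATES OF THE POWER PENALTY METHOD FOR MONOTONE LINEARLY CONSTRAINED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous, $\xi$-monotone mixed complementarity problem (MiCP), the power penalty method with parameter $\lambda$ and power $1/k$ is known to have error $e(\lambda)=O(\lambda^{-k/\xi})$. Under the same assumptions we find the best constant in this bound, and we prove that $e(\lambda)=o(\lambda^{-k/\xi})$ and $\int^\infty\lambda^{k-1}e(\lambda)^\xi\,d\lambda<\infty$. The integral condition describes the attainable rates exactly: a positive nonincreasing function is eventually a lower bound for the error of some such problem if and only if it satisfies this condition. We then remove $\xi$-monotonicity for generic data. If the mapping is continuous and monotone on the whole space, the error is $o(\lambda^{-k/2})$ for almost every constant perturbation for which the problem is solvable. It is $O(\lambda^{-k})$ if, in addition, the mapping is locally Lipschitz or the lower bounds are also generic. We bound the Hausdorff dimension of the exceptional perturbations, sharply in the Lipschitz case. Applications to linearly constrained variational inequalities and to traffic assignment are given.

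*Mathematics Subject Classification.* Primary: 90C33; Secondary: 47H05, 90B20.

*Key words and phrases.* Variational inequality, mixed complementarity problem, power penalty method, sharp convergence rate, generic convergence rate.

## 1. Introduction.

Equilibria subject to linear constraints are commonly modelled by a variational inequality (VI), whose KKT system is a mixed complementarity problem (MiCP); see [5]. The power penalty method replaces the MiCP by one nonlinear equation, in which the violation of the constraints is raised to the power $1/k$ and multiplied by a parameter $\lambda$.

The method was used for American options by Wang, Yang and Teo [18]. Huang and Wang obtained the rate $O(\lambda^{-k/\xi})$ for $\xi$-monotone nonlinear and mixed complementarity problems [8, 9]. Chen and Huang [4] proved, for a continuous $\xi$-monotone mapping $\Phi=(G,H)$ with constant $\alpha$, the explicit bound

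$$\alpha\|z_\lambda-z^*\|^\xi\le \|H(z^*)\|_{k+1}^{k+1}\,\lambda^{-k},\tag{1}$$

where $z^*$ and $z_\lambda$ are the exact and penalized solutions. They extended it to linearly constrained VIs with bounded multiplier sets. For merely monotone mappings they showed that a limit of the penalty solutions, if there is one, solves the problem.

Other work changes the assumptions or the method. Wang and Yang [17] obtained a higher rate for box constraints when the mapping is Lipschitz continuous and strongly monotone. Tian, Hu and Yang [16] treated uniform $\xi$-$P$ functions, which need not be monotone and are not considered here. For general monotone problems, convergence can be enforced by an additional Tikhonov term, as in [13].

This paper improves (1) in two ways.

First, we determine what its assumptions imply (Theorems 2.3 and 2.4). The right side of (1) can be multiplied by $k^k/(k+1)^{k+1}$, and by nothing smaller. No fixed problem attains the order $\lambda^{-k/\xi}$, because the left side is $o(\lambda^{-k})$ and is even integrable against $\lambda^{k-1}d\lambda$. Conversely, every nonincreasing rate allowed by this integral condition is eventually a lower bound for the error of some problem in two variables.

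Second, we show that for almost all data $\xi$-monotonicity is unnecessary (Theorems 2.9 and 2.10). Let $\Phi$ be continuous and monotone. For almost every vector $v$ such that the problem for $\Phi-v$ is solvable, the penalty solutions exist and converge at the rate $o(\lambda^{-k/2})$. The rate is $O(\lambda^{-k})$ if $\Phi$ is locally Lipschitz, or if the lower bounds on the variables are generic too. No higher order is possible unless the method is exact. We know of no earlier rate for the solutions of this equation that covers general monotone mappings.

Several ideas come from elsewhere. Comparing two penalty parameters is classical in optimization [6]. Little-o and converse theorems are familiar in linear regularization theory [12], and our integral estimate is a Hardy-type argument. The generic results rest on the regularity theory of monotone mappings due to Mignot [10] and to Alberti and Ambrosio [1]. Generic regularity was used for the proximal point algorithm by Rockafellar [14], and dimension bounds like that of Lemma 2.8 are known for convex functions [3].

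Section 2 treats the MiCP and Section 3 the linearly constrained VI. Section 4 applies the results to traffic assignment, and Section 5 concludes.

## 2. Optimal error bounds for the MiCP.

### 2.1. The penalty equation.

We write $z=(x,y)\in\mathbb R^m\times\mathbb R^n$, $N=m+n$ and $\Phi=(G,H):\mathbb R^N\to\mathbb R^m\times\mathbb R^n$. A norm without a subscript is Euclidean. Powers of vectors and the operations $[y]_\pm=\max\{\pm y,0\}$ are componentwise. The number $k>0$ is fixed.

**Problem 1.** $\mathrm{MiCP}(\Phi)$ asks for $z^*=(x^*,y^*)$ with $G(z^*)=0$ and $0\le y^*\perp H(z^*)\ge0$.

**Problem 2.** Given $\lambda>0$, find $z_\lambda=(x_\lambda,y_\lambda)$ with
$$\Psi_\lambda(z_\lambda):=\Phi(z_\lambda)-\lambda\big(0,[y_\lambda]_-^{1/k}\big)=0.$$

In both problems we call $s=H(z)$ the *slack* of a solution $z$. Put $\varepsilon=\lambda^{-k}$. Checking each component shows that Problem 2 is equivalent to

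$$\Phi(z)=(0,s),\qquad 0\le y+\varepsilon s^k\perp s\ge0,\tag{2}$$

and that $[y]_-=\varepsilon s^k$ at its solutions. For $\varepsilon=0$, system (2) is Problem 1. We shall use the convex function
$$\Theta(s)=\frac{\|s\|_{k+1}^{k+1}}{k+1},$$
whose gradient on $\mathbb R^n_+$ is $s^k$.

The following definition includes a matrix $P\in\mathbb R^{p\times N}$, which selects the quantities whose error is measured.

**Definition 2.1.** The mapping $\Phi$ is *$\xi$-monotone relative to $P$*, with constant $\alpha>0$, if
$$\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\alpha\|P(z-z')\|^\xi\qquad\text{for all }z,z'\in\mathbb R^N.$$
It is *$\xi$-monotone* if this holds with $P=I$, and *monotone* if the left side is always nonnegative.

**Proposition 1.**

1. If $P\neq0$ and $\Phi$ is $\xi$-monotone relative to $P$, then $\xi\ge2$.
2. A VI on a nonempty closed convex set with a continuous $\xi$-monotone mapping has exactly one solution. In particular, Problems 1 and 2 are uniquely solvable when $\Phi$ is continuous and $\xi$-monotone.

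*Proof.* Part 1 is the usual subdivision argument. Take $w$ with $Pw\ne0$, divide the segment $[0,w]$ into $M$ equal parts, and add the $M$ inequalities. This gives $\langle\Phi(w)-\Phi(0),w\rangle\ge\alpha M^{2-\xi}\|Pw\|^\xi$ for every $M$.

Part 2 is [5, Theorem 2.3.3]. It applies to Problem 2 because $y\mapsto-[y]_-^{1/k}$ is continuous and monotone. ∎

Thus the range $1<\xi\le2$ used in [4] reduces to $\xi=2$. From now on $\xi$ is any number in $[2,\infty)$.

### 2.2. Convergence analysis under $\xi$-monotonicity.

The first lemma compares any two points of the penalty path.

**Lemma 2.2.** *Let $\Phi$ be monotone. Let $(z,s)$ and $(z',s')$ satisfy (2) with parameters $\varepsilon,\varepsilon'\ge0$. Then*
$$0\le\langle\Phi(z)-\Phi(z'),z-z'\rangle\le\langle s-s',\varepsilon's'^k-\varepsilon s^k\rangle\le(\varepsilon'-\varepsilon)\big(\Theta(s)-\Theta(s')\big).\tag{3}$$
*Consequently, all solutions of Problem 2 for a given $\lambda$ have the same slack $s_\lambda$. The value $\Theta(s_\lambda)$ is nondecreasing in $\lambda$, and $\Theta(s_\lambda)\le\Theta(s^*)$ for the slack $s^*$ of any solution of Problem 1.*

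*Proof.* Put $w=y+\varepsilon s^k$ and $w'=y'+\varepsilon's'^k$. By (2),
$$\langle s-s',w-w'\rangle=-\langle s,w'\rangle-\langle s',w\rangle\le0 .$$
Since $\langle\Phi(z)-\Phi(z'),z-z'\rangle=\langle s-s',y-y'\rangle$, the second inequality in (3) follows. The third follows from the gradient inequalities
$$\langle s'^k,s-s'\rangle\le\Theta(s)-\Theta(s'),\qquad\langle s^k,s'-s\rangle\le\Theta(s')-\Theta(s).$$
If $\varepsilon=\varepsilon'>0$, then (3) gives $\langle s-s',s^k-s'^k\rangle\le0$, so $s=s'$. If $\varepsilon<\varepsilon'$, it gives $\Theta(s')\le\Theta(s)$. ∎

**Theorem 2.3.** *Let $\Phi$ be $\xi$-monotone relative to $P$ with constant $\alpha$. Let $z^*$ solve Problem 1 with slack $s^*$, and let $z_\lambda$ solve Problem 2 for each $\lambda>0$. (These solutions exist if $P=I$ and $\Phi$ is continuous.) Then $e(\lambda)=\|P(z_\lambda-z^*)\|$ satisfies*

$$e(\lambda)^\xi\le\frac{k^k}{(k+1)^{k+1}}\,\frac{\|s^*\|_{k+1}^{k+1}}{\alpha\lambda^k}\qquad(\lambda>0),\tag{4}$$

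$$e(\lambda)=o(\lambda^{-k/\xi})\qquad(\lambda\to\infty),\tag{5}$$

$$\int_0^\infty k\lambda^{k-1}e(\lambda)^\xi\,d\lambda\le c_\xi\,\frac{\|s^*\|_{k+1}^{k+1}}{(k+1)\alpha},\tag{6}$$

*where $c_2=4$ and $c_\xi=4\xi\ln\xi$ for $\xi>2$.*

*Proof.* Applying (3) to $z^*$ and $z_\lambda$ gives
$$\alpha e(\lambda)^\xi\le\varepsilon\langle s^*-s_\lambda,s_\lambda^k\rangle .$$
For $a\geq0$, the maximum of $(a-t)t^k$ over $t\ge0$ is $k^ka^{k+1}/(k+1)^{k+1}$. This proves (4).

For $\varepsilon=\lambda^{-k}$ write $f(\varepsilon)=P(z_\lambda-z^*)$ and $\phi(\varepsilon)=\Theta(s_\lambda)$. The function $\phi$ is nonincreasing, with values in $[0,\Theta(s^*)]$. By (3),
$$\alpha\|f(\varepsilon)-f(\varepsilon')\|^\xi\le(\varepsilon-\varepsilon')\big(\phi(\varepsilon')-\phi(\varepsilon)\big),\qquad0<\varepsilon'<\varepsilon.\tag{7}$$
In particular $f$ is continuous, and $f(0+)=0$ by (4). Letting $\varepsilon'\to0$ in (7) gives
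$$\alpha\|f(\varepsilon)\|^\xi\le\varepsilon\big(\phi(0+)-\phi(\varepsilon)\big)=o(\varepsilon),$$
which is (5).

To prove (6), define
$$|g|_*=\Big(\int_0^\infty\|g(\varepsilon)\|^\xi\,\varepsilon^{-2}\,d\varepsilon\Big)^{1/\xi}.$$
The left side of (6) equals $|f|_*^\xi$. Fix $0<\rho<1$ and put $g(\varepsilon)=f(\varepsilon)-f(\rho\varepsilon)$. For $0<a<b$,
$$\int_a^b\frac{\phi(\rho\varepsilon)-\phi(\varepsilon)}{\varepsilon}\,d\varepsilon=\int_{\rho a}^{a}\frac{\phi(\varepsilon)}{\varepsilon}\,d\varepsilon-\int_{\rho b}^{b}\frac{\phi(\varepsilon)}{\varepsilon}\,d\varepsilon\le\Theta(s^*)\ln\frac1\rho .$$
Hence (7) yields $\alpha|g|_*^\xi\le(1-\rho)\ln(1/\rho)\,\Theta(s^*)$.

Since $f(0+)=0$, we have $f(\varepsilon)=\sum_{j\ge0}g(\rho^j\varepsilon)$. A change of variables gives $|g(\rho^j\,\cdot)|_*=\rho^{j/\xi}|g|_*$. By Minkowski's inequality,
$$|f|_*^\xi\le\frac{(1-\rho)\ln(1/\rho)}{(1-\rho^{1/\xi})^\xi}\,\frac{\Theta(s^*)}{\alpha}.$$
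For $\xi=2$ the first factor tends to $4$ as $\rho\to1$. For $\xi>2$ take $\rho=\xi^{-\xi}$ and use $(1-1/\xi)^\xi\ge1/4$. ∎

The next theorem shows that the constant in (4) and the rate information in (6) are optimal. We use the mapping $J(w)=\|w\|^{\xi-2}w$, which is $\xi$-monotone with constant $2^{2-\xi}$ [11, Section 4.2].

**Theorem 2.4.** *Let $\xi\ge2$, $k>0$ and $P=I$.*

1. *Let $\alpha,\sigma>0$. For every sufficiently large $\lambda$ there is a continuous $\xi$-monotone mapping on $\mathbb R^2$, with constant $\alpha$ and slack $s^*=\sigma$, for which (4) is an equality at this $\lambda$.*
2. *Let $\omega:[1,\infty)\to(0,\infty)$ be nonincreasing. There is a continuous $\xi$-monotone mapping with $\|z_\lambda-z^*\|\ge\omega(\lambda)$ for all sufficiently large $\lambda$ if and only if*
$$\int_1^\infty\lambda^{k-1}\omega(\lambda)^\xi\,d\lambda<\infty.\tag{8}$$
*In that case the mapping can be chosen to be a gradient on $\mathbb R^2$.*

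*Proof.* We take $m=n=1$ in both constructions.

*Part 1.* Put $s=k\sigma/(k+1)$ and $t=\lambda^{-k}s^k$. For large $\lambda$ we have $\alpha t^\xi\le t(\sigma-s)$. Hence there is a point $\bar z=(\bar x,-t)$ with $\alpha\|\bar z\|^\xi=t(\sigma-s)$.

The vector $b=(0,s-\sigma)-\alpha J(\bar z)$ is orthogonal to $\bar z$. Therefore the skew-symmetric matrix $S=(b\bar z^T-\bar zb^T)/\|\bar z\|^2$ satisfies $S\bar z=b$. Define
$$\Phi(z)=(0,\sigma)+2^{\xi-2}\alpha\big(J(z-\bar z/2)+J(\bar z/2)\big)+Sz .$$
This mapping is continuous and $\xi$-monotone with constant $\alpha$. Moreover $\Phi(0)=(0,\sigma)$ and $\Phi(\bar z)=(0,s)$. By (2), $z^*=0$ and $z_\lambda=\bar z$. The identity $\alpha\|\bar z\|^\xi=\lambda^{-k}s^k(\sigma-s)$ is equality in (4).

*Part 2.* Necessity follows from (6). Suppose that (8) holds. Put $\lambda_j=2^{j/k}$ for $j\geq0$ and $r_j=2\omega(\lambda_{j-1})$ for $j\ge1$. For $j\ge2$,
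$$\int_{\lambda_{j-2}}^{\lambda_{j-1}}k\lambda^{k-1}\omega(\lambda)^\xi\,d\lambda\ge2^{j-2}(r_j/2)^\xi .$$
Thus $B=\sum_{j\ge1}2^jr_j^\xi$ is finite. It follows that $r_j=O(2^{-j/\xi})$, so $\sum_jr_j^{\xi-1}$ is finite too.

Let $\psi(t)=\min\{\max\{t,0\},1\}$ and define
$$\Phi(z)=(0,B+2)+J(z)-\sum_{j\ge1}\psi\Big(-\frac{x}{r_j}-2^jy\Big)\big(r_j^{\xi-1},\,2^jr_j^\xi\big).$$
With $a_j=(1/r_j,2^j)$, the $j$th term, including its minus sign, is $-r_j^\xi\psi(-\langle a_j,z\rangle)a_j$. This is the gradient of a convex function. The series converges uniformly, so $\Phi$ is a continuous $\xi$-monotone gradient. Since $\Phi(0)=(0,B+2)$, we have $z^*=0$.

For large $\lambda$, (4) gives $\|z_\lambda\|\le1$. Then $s_\lambda=H(z_\lambda)\ge1$, and (2) gives $y_\lambda\le-\lambda^{-k}$. Choose $j$ with $\lambda_{j-1}\le\lambda\le\lambda_j$, so that $-2^jy_\lambda\ge1$.

If $\|z_\lambda\|<r_j/2$, then the $j$th value of $\psi$ is at least $1/2$. Therefore
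$$G(z_\lambda)<(r_j/2)^{\xi-1}-\tfrac12r_j^{\xi-1}\le0,$$
which contradicts $G(z_\lambda)=0$. Hence $\|z_\lambda\|\ge r_j/2\ge\omega(\lambda)$. ∎

**Remark 1.** The function $\lambda^{-k/\xi}(\ln(1+\lambda))^{-a}$, with $a\ge0$, is an attainable lower bound exactly when $a>1/\xi$. Nevertheless, (5) cannot be replaced by $O(\eta(\lambda)\lambda^{-k/\xi})$ for any fixed positive function $\eta\to0$. To see this, choose $\mu_i\uparrow\infty$ with $\sum_i\eta(\mu_i)^{\xi/2}<\infty$, and apply Theorem 2.4 to
$$\omega(\lambda)=\sup_{\mu_i\ge\lambda}\eta(\mu_i)^{1/2}\mu_i^{-k/\xi}.$$

### 2.3. Convergence analysis under monotonicity.

We now consider the family $\Phi_v=\Phi-P^Tv$ with *data* $v\in\mathbb R^p$. Let $D$ be the set of $v$ for which $\mathrm{MiCP}(\Phi_v)$ is solvable. Slacks and penalty solutions for $v$ are those of $\Phi_v$. Put
$$R(v)=\{Pz: z\text{ solves }\mathrm{MiCP}(\Phi_v)\}.$$
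If $z,z'$ are solutions for $v,v'$, complementarity gives $\langle s-s',y-y'\rangle\le0$, and hence
$$\langle\Phi(z)-\Phi(z'),z-z'\rangle\le\langle v-v',Pz-Pz'\rangle.\tag{9}$$
So the set-valued mapping $R$ is monotone whenever $\Phi$ is.

**Definition 2.5.** The data $v$ are *$\xi$-stable* if there are a solution $z^*$ for $v$ and numbers $L,\delta>0$ with the following property. For every $v'$ with $\|v'-v\|\le\delta$, there is a solution $z'$ for $v'$ such that
$$\|P(z'-z^*)\|\le L\|v'-v\|^{1/(\xi-1)}.$$

If $P=I$ and $\Phi$ is continuous and $\xi$-monotone, then (9) shows that all data are $\xi$-stable. We shall prove that stability of the given data suffices for (5), and that almost all data in the interior of $D$ are stable.

**Lemma 2.6.** *Let $\Phi$ be monotone, and let $\Psi_\lambda$ be formed from $\Phi_v$.*

1. *Let $z'$ be a solution for $v'$ with slack $s'$. For any $z=(x,y)$, put $\sigma=\lambda[y]_-^{1/k}$. Then*
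$$\langle v'-v,P(z-z')\rangle\le\langle\Psi_\lambda(z),z-z'\rangle+\varepsilon\langle s'-\sigma,\sigma^k\rangle,\tag{10}$$
*and $\langle s'-\sigma,\sigma^k\rangle\le\Theta(s')$.*
2. *If $\Phi$ is continuous, $P=I$ and $v\in\operatorname{int}D$, then the penalty equation has a solution for every $\lambda>0$.*

*Proof.* By monotonicity and the identity $\Phi(z')=P^Tv'+(0,s')$,
$$\langle\Psi_\lambda(z),z-z'\rangle\ge\langle v'-v,P(z-z')\rangle+\langle s'-\sigma,y-y'\rangle .$$
Now $y=[y]_+-\varepsilon\sigma^k$, and
$$\langle s'-\sigma,[y]_+-y'\rangle=\langle s',[y]_+\rangle+\langle\sigma,y'\rangle\ge0.$$
This proves (10). The bound by $\Theta(s')$ is the gradient inequality for $\Theta$.

For part 2, let $0<\eta\le1$. By Proposition 1, $\Psi_\lambda+\eta I$ has a zero $z^\eta$, and
$$\langle\Psi_\lambda(z^\eta),z^\eta-z'\rangle=-\eta\langle z^\eta,z^\eta-z'\rangle\le\|z'\|^2/4 .$$
Apply (10) with $v'-v$ equal to a fixed small positive or negative multiple of each coordinate vector. This bounds every coordinate of $z^\eta$ independently of $\eta$. Any cluster point as $\eta\to0$ is a zero of $\Psi_\lambda$. ∎

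**Theorem 2.7.** *Let $\Phi$ be monotone, and suppose that $H(z)=\tilde H(Pz)$ with $\tilde H$ continuous. Let $v$ be $\xi$-stable. Then $R(v)=\{Pz^*\}$ and, uniformly over all solutions of the penalty equation,*
$$\|P(z_\lambda-z^*)\|=o(\lambda^{-k/\xi}).$$
*If $\tilde H$ is Hölder continuous of order $\beta\in(0,1]$ near $Pz^*$, the error is $O(\lambda^{-k/(\xi-\beta)})$.*

*Proof.* Let $z$ be any point with $e=\|P(z-z^*)\|>0$. Put
$$\tau=\min\{\delta,(e/2L)^{\xi-1}\},\qquad v'=v+\tau P(z-z^*)/e,$$
and take $z'$ as in Definition 2.5. Then $\|P(z'-z^*)\|\le e/2$, so
$$\langle v'-v,P(z-z')\rangle\ge\tau e/2 .$$
By (9), $z$ cannot be a solution for $v$. Hence $R(v)=\{Pz^*\}$.

Now let $z=z_\lambda$. From (10),
$$\tau e/2\le\varepsilon\langle s'-s_\lambda,s_\lambda^k\rangle\le\varepsilon\Theta(s').\tag{11}$$
The slack $s'$ is a continuous function of $(Pz',v')$, and this pair stays in a bounded set independent of $\lambda$ and $z_\lambda$. Therefore $\tau e=O(\varepsilon)$. It follows that $e\to0$ uniformly, and that $\tau=(e/2L)^{\xi-1}$ for large $\lambda$.

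By Lemma 2.2, $s_\lambda$ is bounded. The first inequality in (11) thus gives
$$e^\xi\le C\varepsilon\big(\|\tilde H(Pz')-\tilde H(Pz_\lambda)\|+e^{\xi-1}\big),$$
with $C$ independent of $\lambda$ and $z_\lambda$. Both $Pz'$ and $Pz_\lambda$ are within distance $e$ of $Pz^*$. Hence the expression in parentheses tends to zero. In the Hölder case it is $O(e^\beta)$, because $\xi-1\ge\beta$. Both assertions follow. ∎

Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure. We need the following published results.

**Proposition 2.**

1. Every monotone set-valued mapping on $\mathbb R^p$ has a maximal monotone extension. The domain and the range of a maximal monotone mapping each lie between a convex set and its closure. The sum of a continuous monotone mapping on $\mathbb R^p$ and the normal cone mapping of a nonempty closed convex set is maximal monotone [15, Chapter 12].
2. On the interior $V$ of its domain, a maximal monotone mapping is single-valued almost everywhere and defines a function $T\in BV_{\rm loc}(V;\mathbb R^p)$ [1].
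3. If $\mu$ is a Radon measure on an open set $V\subseteq\mathbb R^p$, then $\limsup_{\rho\to0}\rho^{-d}\mu(B(v,\rho))<\infty$ for $\mathcal H^d$-almost every $v\in V$ [2, Theorem 2.56].
4. If $T$ has bounded variation on a ball $B\subset\mathbb R^p$ of radius $\rho$ and has mean $c$ there, then $\int_B\|T-c\|\le C_p\,\rho\,|DT|(B)$ [2, Section 3.4].

By part 1, the non-interior points of the domain or range of a maximal monotone mapping lie on the boundary of a convex set. They therefore form an $\mathcal H^{p-1+\gamma}$-null set for every $\gamma>0$.

**Lemma 2.8.** *Let $R$ be any monotone set-valued mapping on $\mathbb R^p$, and let $0<\gamma\le1$. For $\mathcal H^{p-1+\gamma}$-almost every $v$ in its domain there are $L,\delta>0$ such that*
$$\|w'-w\|\le L\|v'-v\|^\gamma\quad\text{whenever } w\in R(v),\ w'\in R(v'),\ \|v'-v\|\le\delta .$$

*Proof.* We may assume that $R$ is maximal, and we need only consider points of $V$. By Proposition 2(3), $\mathcal H^{p-1+\gamma}$-almost every $v\in V$ satisfies $|DT|(B(v,2\rho))=O(\rho^{p-1+\gamma})$. Fix such a $v$ and a small $\rho>0$. Let $c$ be the mean of $T$ on $B=B(v,2\rho)$. By Proposition 2(4), the mean of $\|T-c\|$ on $B$ is at most $C\rho^\gamma$, with $C$ independent of $\rho$.

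Let $\|v'-v\|\le\rho$ and $w'\in R(v')$ with $w'\ne c$. Put $d=(w'-c)/\|w'-c\|$. The ball $B'=B(v'+\frac34\rho d,\frac14\rho)$ lies in $B$. Its points $a$ satisfy $\|a-v'\|\le\rho$ and $\langle d,a-v'\rangle\ge\rho/2$. By monotonicity, for almost every $a\in B'$,
$$\rho\|T(a)-c\|\ge\langle T(a)-c,a-v'\rangle\ge\langle w'-c,a-v'\rangle\ge\tfrac12\rho\|w'-c\| .$$
Averaging over $B'$ gives $\|w'-c\|\le2\cdot8^pC\rho^\gamma$. The same bound holds for $w\in R(v)$. Take $\rho=\|v'-v\|$, or let $\rho\to0$ if $v'=v$. ∎

**Theorem 2.9.** *Let $\Phi$ be continuous and monotone on $\mathbb R^N$, and let $\xi\ge2$. There is a set $E_\xi\subset\mathbb R^N$, independent of $k$, with*
$$\mathcal H^{N-1+1/(\xi-1)}(E_\xi)=0$$
*and the following property. If $v\notin E_\xi$ and $\mathrm{MiCP}(\Phi-v)$ is solvable, then its solution $z^*$ is unique, and the penalty equation is solvable for every $\lambda>0$. Uniformly over its solutions,*
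$$\|z_\lambda-z^*\|=o(\lambda^{-k/\xi}),$$
*and $\|z_\lambda-z^*\|=O(\lambda^{-k/(\xi-1)})$ if $H$ is locally Lipschitz.*

*In particular, for Lebesgue-almost every $v$ giving a solvable problem, the error is $o(\lambda^{-k/2})$, and it is $O(\lambda^{-k})$ if $H$ is locally Lipschitz.*

*Proof.* Take $P=I$ and $\gamma=1/(\xi-1)$. The set $D$ is the range of the sum of $\Phi$ and the normal cone mapping of $\mathbb R^m\times\mathbb R^n_+$. Hence $D\setminus\operatorname{int}D$ is $\mathcal H^{N-1+\gamma}$-null.

Let $E_\xi$ be the union of this set and the exceptional set of Lemma 2.8 for the solution mapping $R$. Every $v\in D\setminus E_\xi$ is an interior point of $D$ and is $\xi$-stable. Apply Lemma 2.6(2) and Theorem 2.7. The last assertion is the case $\xi=2$. ∎

Lipschitz continuity is not needed when the position of the constraints is also generic. For $\ell\in\mathbb R^n$, consider Problems 1 and 2 with $y-\ell$ in place of $y$ in the complementarity condition and in the penalty term. A translation reduces these problems to the original ones, so the preceding lemmas apply.

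**Theorem 2.10.** *Let $\Phi$ be continuous on $\mathbb R^N$.*

1. *Suppose that $\Phi$ is monotone. For almost every $(v,\ell)$ such that the problem with mapping $\Phi-v$ and bound $\ell$ is solvable, its solution is unique, the penalty equation is solvable for all $\lambda>0$, and $\|z_\lambda-z^*\|=O(\lambda^{-k})$.*
2. *Suppose that $\Phi$ is $\xi$-monotone. For almost every $\ell$, the problem with mapping $\Phi$ and bound $\ell$ satisfies $\|z_\lambda-z^*\|=O(\lambda^{-2k/\xi})$.*

*Proof.* Let $\mathcal N$ be the normal cone mapping of $\mathbb R^N\times\mathbb R^n_+$. A point $z$ is a solution for $(v,\ell)$ with slack $s$ exactly when
$$(v,\ell)\in\big(\Phi(z)-(0,s),\,y\big)+\mathcal N(z,s).$$
The right side is maximal monotone in $(z,s)$, and two such solutions satisfy
$$\langle\Phi(z)-\Phi(z'),z-z'\rangle\le\langle v-v',z-z'\rangle+\langle\ell-\ell',s-s'\rangle.\tag{12}$$
Almost every solvable pair $(v,\ell)$ is therefore interior to the set of solvable pairs. At such a pair, Lemma 2.6(2) gives penalty solutions.

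By (2), a penalty solution for $(v,\ell)$ is an exact solution for $(v,\ell-\varepsilon s_\lambda^k)$, with slack $s_\lambda$. The vectors $s_\lambda$ are bounded. Part 1 now follows from Lemma 2.8 with $\gamma=1$, applied to the mapping $(v,\ell)\mapsto(z,s)$.

For part 2, (12) with $v=v'=0$ shows that $\ell\mapsto s$ is monotone on $\mathbb R^n$. Lemma 2.8 gives $\|s_\lambda-s^*\|=O(\varepsilon)$ for almost every $\ell$. Using (12) again,
$$\alpha\|z_\lambda-z^*\|^\xi\le\varepsilon\|s_\lambda^k\|\,\|s_\lambda-s^*\|=O(\varepsilon^2).\qquad∎$$

**Remark 2.** For monotone $\Phi$, no order higher than $\lambda^{-k}$ is possible unless the method is exact. If $s_\lambda=0$ for all $\lambda$, every penalty solution solves Problem 1. Otherwise Lemma 2.2 shows that $s_\lambda$ is eventually bounded away from zero, and
$$\|z_\lambda-z^*\|\ge\|[y_\lambda]_-\|=\lambda^{-k}\|s_\lambda^k\|.$$

Two examples with $m=n=1$ show the sharpness of Theorem 2.9.

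**Example 1.** *For continuous mappings, the generic exponent $k/2$ cannot be increased.* Let $1/2<\nu<1$ and
$$\Phi(x,y)=\Big(2x-2[y]_-^\nu,\ \ 1+y-\frac{\nu^2}{2\nu-1}[y]_-^{2\nu-1}\Big).$$
For $t=[y]_-$ and $t'=[y']_-$, the Cauchy–Schwarz inequality gives
$$(t^\nu-t'^\nu)^2\le\frac{\nu^2}{2\nu-1}(t-t')(t^{2\nu-1}-t'^{2\nu-1}).$$
Since $|y-y'|\ge|t-t'|$, it follows that
$$\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\|z-z'\|^2+\big((x-x')-(t^\nu-t'^\nu)\big)^2 .$$
So $\Phi$ is even strongly monotone. For every $v$ with $v_2<1$, the solution is $(v_1/2,0)$ and $s_\lambda\to1-v_2>0$. Moreover $x_\lambda-x^*=(\varepsilon s_\lambda^k)^\nu$ for large $\lambda$. The error thus has exact order $\lambda^{-k\nu}$ on a half-plane of data, and $\nu$ may be arbitrarily close to $1/2$.

**Example 2.** *For Lipschitz mappings, the dimension bound is attained.* Let $(\gamma_i)_{i\geq1}$ be dense in $(0,1)$. Let $C_i\subset[0,1]$ be the central Cantor set with ratio $\rho_i=2^{-1/\gamma_i}$, which has dimension $\gamma_i$. Let $\varphi_i$ be its Cantor function, extended by constants to $\mathbb R$. The function
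$$\varphi(a)=a+\sum_i2^{-i}\varphi_i(a)$$
has an increasing, $1$-Lipschitz inverse $g$. Hence $\Phi(x,y)=(g(x)+y,\ y-x)$ is Lipschitz and strictly monotone.

Let $v_1\in[0,1]$ and $v_2<-2$. The solution is $(\varphi(v_1),0)$, and its slack $s^*$ is positive. For small $t>0$, the point $(\varphi(v_1+t),-t)$ solves the penalty equation with $\lambda^{-k}=t/s(t)^k$, where $s(t)=-t-\varphi(v_1+t)-v_2\to s^*$.

All but countably many $v_1\in C_i$ lie in a left subinterval at infinitely many stages $j$ of the construction. At such a stage put $t=\rho_i^{j-1}$. The interval $[v_1,v_1+t]$ contains the corresponding right subinterval, so
$$\varphi(v_1+t)-\varphi(v_1)\ge2^{-i-j}=2^{-i-1}t^{\gamma_i}.$$
If $\gamma>\gamma_i$, the estimate $O(\lambda^{-k\gamma})$ therefore fails on a set of data of dimension at least $1+\gamma_i$. Together with Theorem 2.9, this shows that for every $\gamma\in(0,1]$ the set where it fails has dimension exactly $1+\gamma=N-1+\gamma$.

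## 3. Optimal error bounds for a class of linearly constrained VI.

Let $A\in\mathbb R^{m\times n}$, $K_b=\{x:Ax=b,\ x\ge0\}$ and $F:\mathbb R^n\to\mathbb R^n$. The problem $VI(K_b,F)$ asks for $x^*\in K_b$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K_b$. By [5, Proposition 1.2.1], it is equivalent to the MiCP for
$$\Phi(u,x)=(Ax-b,\ F(x)-A^Tu),$$
in which $u$ is the free variable. The penalty equation takes the following form.

**Problem 3.** Find $(u_\lambda,x_\lambda)$ with
$$Ax_\lambda=b,\qquad F(x_\lambda)-A^Tu_\lambda=\lambda[x_\lambda]_-^{1/k}.$$

As observed in [4], the terms containing $A$ cancel in the monotonicity inequality:
$$\langle\Phi(u,x)-\Phi(u',x'),(u-u',x-x')\rangle=\langle F(x)-F(x'),x-x'\rangle.\tag{13}$$

The next theorem strengthens [4, Theorem 3.4]. It needs neither full row rank nor bounded multipliers, and it replaces the maximum over the multipliers by a minimum.

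**Theorem 3.1.** *Let $F$ be continuous and $\xi$-monotone on $\mathbb R^n$ with constant $\alpha$, and let $K_b\ne\emptyset$. Let $x^*$ be the solution of $VI(K_b,F)$. Let $s^\dagger$ be the element of least $\ell_{k+1}$-norm in*
$$\Sigma=\{s\ge0:\ \langle s,x^*\rangle=0,\ s-F(x^*)\in\operatorname{range}A^T\}.$$
*Then Problem 3 is solvable for every $\lambda>0$, and $e(\lambda)=\|x_\lambda-x^*\|$ satisfies (4), (5) and (6) with $s^*=s^\dagger$. Moreover $s_\lambda\to s^\dagger$. If $A$ has full row rank, $u_\lambda$ converges to the multiplier corresponding to $s^\dagger$.*

*Proof.* The set $\Sigma$ consists of the slacks of the KKT solutions. It is nonempty, closed and convex, and $\Theta$ is strictly convex and coercive. Thus $s^\dagger$ is well defined.

As in [4], apply Proposition 1 to $F-\lambda[\,\cdot\,]_-^{1/k}$ on the affine set $\{Ax=b\}$. At the solution $x_\lambda$, this mapping is orthogonal to $\ker A$, so it equals $A^Tu_\lambda$ for some $u_\lambda$. By (13), $\Phi$ is $\xi$-monotone relative to $P(u,x)=x$. Theorem 2.3 now gives (4)–(6).

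We have $s_\lambda\geq0$, $s_\lambda-F(x_\lambda)\in\operatorname{range}A^T$ and $\Theta(s_\lambda)\le\Theta(s^\dagger)$. Also $\langle s_\lambda,x_\lambda\rangle=-\varepsilon(k+1)\Theta(s_\lambda)\to0$. Every cluster point of $s_\lambda$ therefore belongs to $\Sigma$ and has least norm there. Hence $s_\lambda\to s^\dagger$. Under full row rank,
$$u_\lambda=(AA^T)^{-1}A\big(F(x_\lambda)-s_\lambda\big)$$
converges as well. ∎

**Remark 3.** Condition (8) also characterizes the attainable rates for this class. Take $\Phi$ from Theorem 2.4(2), and put
$$F(x)=\big(\Phi(x_1-1,x_2),\ |x_3|^{\xi-2}x_3\big),\qquad A=(0,0,1),\qquad b=1.$$
Then $F$ is continuous and $\xi$-monotone, and $x^*=(1,0,1)$. For large $\lambda$ the constraint on $x_1$ is inactive, so the error is that of the original example.

**Theorem 3.2.** *Let $F$ be continuous and monotone on $\mathbb R^n$, and let $A$ have full row rank. For almost every $(b,q)\in\mathbb R^m\times\mathbb R^n$ such that $VI(K_b,F-q)$ is solvable, the KKT pair $(u^*,x^*)$ is unique and the corresponding Problem 3 is solvable for all $\lambda>0$. Its solutions satisfy*
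$$\|x_\lambda-x^*\|+\|u_\lambda-u^*\|=o(\lambda^{-k/2}).$$
*If $F$ is locally Lipschitz, this error is $O(\lambda^{-k})$.*

*Proof.* By (13), the mapping $(u,x)\mapsto(Ax,F(x)-A^Tu)$ is monotone. Apply Theorem 2.9 with $v=(b,q)$. ∎

## 4. Application to the asymmetric traffic assignment problem.

We use the route-based model of [4]. Let $\Omega$ be the incidence matrix between origin–destination pairs and routes, and let $\Delta$ be the link–route incidence matrix. Each route serves one pair, and each pair has at least one route. For demands $d>0$, link costs $c$ and a vector $\tau$ of constant link charges, the equilibria solve the VI with
$$K=\{h\ge0:\Omega h=d\},\qquad C(h)=\Delta^T\big(c(\Delta h)+\tau\big).$$
Let $S$ be the set of equilibria. If $\Delta$ has a nontrivial kernel, $C$ is not $\xi$-monotone for any $\xi$, so the bound of [4] does not apply. The matrix $P$ lets us treat this case, with perturbations of link costs rather than of individual route costs.

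**Theorem 4.1.** *Let $c$ be continuous and monotone on the whole space of link flows, including negative flows. Then Problem 3 has a solution $(u_\lambda,h_\lambda)$ for all $d>0$, all $\tau$ and all $\lambda>0$. Let $(u^*,h^*)$ be a KKT pair.*

1. *If $c$ is $\xi$-monotone, then $e(\lambda)=\|\Delta(h_\lambda-h^*)\|$ satisfies (4)–(6), and $\operatorname{dist}(h_\lambda,S)=o(\lambda^{-k/\xi})$.*
2. *Without $\xi$-monotonicity, for almost every $(d,\tau)$ with $d>0$,*
$$\|u_\lambda-u^*\|+\|\Delta(h_\lambda-h^*)\|+\operatorname{dist}(h_\lambda,S)=o(\lambda^{-k/2}).$$
*If $c$ is locally Lipschitz, this error is $O(\lambda^{-k})$.*

*Proof.* Equilibria exist because $K$ is nonempty, compact and convex. Fix $h_0\in K$. On the affine set $\{\Omega h=d\}$ we have $\|h\|_1=\|d\|_1+2\|[h]_-\|_1$ and
$$\langle C(h)-\lambda[h]_-^{1/k},h-h_0\rangle\ge\langle C(h_0),h-h_0\rangle+\lambda\|[h]_-\|_{1+1/k}^{1+1/k}.$$
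The penalized mapping is thus coercive on this set. Its VI has a solution by [5, Proposition 2.2.7], and this gives a solution of Problem 3.

Every $h\in K$ with $\Delta h=\Delta h^*$ is an equilibrium. Hoffman's error bound for linear systems [7] therefore gives a constant $\kappa$, independent of $\lambda$, such that
$$\operatorname{dist}(h_\lambda,S)\le\kappa\big(\|\Delta(h_\lambda-h^*)\|+\|[h_\lambda]_-\|\big).\tag{14}$$
By Lemma 2.2, $\|[h_\lambda]_-\|=O(\lambda^{-k})$. Part 1 follows from (13), (14) and Theorem 2.3 with $P(u,h)=\Delta h$.

For part 2 take
$$\Phi(u,h)=\big(\Omega h,\ \Delta^Tc(\Delta h)-\Omega^Tu\big),\qquad P(u,h)=(u,\Delta h),\qquad v=(d,-\tau).$$
The second component of $\Phi$ is a continuous function of $P(u,h)$, and this function is locally Lipschitz when $c$ is. The open set $\{d>0\}$ of data lies in $D$. By (9) and Lemma 2.8, almost every point of this set is $2$-stable. Theorem 2.7 and (14) complete the proof. ∎

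## 5. Conclusions.

For continuous $\xi$-monotone problems, we have found the best constant in the error bound of the power penalty method and an exact integral criterion for the attainable rates. For continuous monotone problems, the rate is $o(\lambda^{-k/2})$ for almost all solvable data. It reaches the optimal order $\lambda^{-k}$ when the mapping is also locally Lipschitz or the lower bounds are also generic.

The generic theorems do not decide whether a prescribed instance is exceptional; for that, Theorem 2.7 gives a sufficient stability condition. All the error bounds require monotonicity outside the feasible set, because the penalty solutions may be infeasible. Sharpness of the dimension bound has been proved only for the Lipschitz estimate.

## REFERENCES

[1] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Mathematische Zeitschrift*, 230 (1999), 259–316.

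[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] Z. Buczolich and S. Seuret, Multifractal properties of typical convex functions, arXiv:1704.02816.

[4] M. Chen and C. C. Huang, A power penalty method for a class of linearly constrained variational inequality, *Journal of Industrial and Management Optimization*, 14 (2018), 1381–1396.

[5] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[7] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, 49 (1952), 263–265.

[8] C. C. Huang and S. Wang, A power penalty approach to a nonlinear complementarity problem, *Operations Research Letters*, 38 (2010), 72–76.

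[9] C. C. Huang and S. Wang, A penalty method for a mixed nonlinear complementarity problem, *Nonlinear Analysis*, 75 (2012), 588–597.

[10] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *Journal of Functional Analysis*, 22 (1976), 130–185.

[11] Y. Nesterov, *Lectures on Convex Optimization*, 2nd edition, Springer, 2018.

[12] A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, *SIAM Journal on Numerical Analysis*, 34 (1997), 517–527.

[13] S. Qu, M. Staudigl and J. Peypouquet, Asymptotic behavior of penalty dynamics for constrained variational inequalities, arXiv:2503.03902.

[14] R. T. Rockafellar, Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm, *Computational Optimization and Applications*, 86 (2023), 1327–1346.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

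[16] B. Tian, Y. Hu and X. Q. Yang, A box-constrained differentiable penalty method for nonlinear complementarity problems, *Journal of Global Optimization*, 62 (2015), 729–747.

[17] S. Wang and X. Q. Yang, A power penalty method for a bounded nonlinear complementarity problem, *Optimization*, 64 (2015), 2377–2394.

[18] S. Wang, X. Q. Yang and K. L. Teo, Power penalty method for a linear complementarity problem arising from American option valuation, *Journal of Optimization Theory and Applications*, 129 (2006), 227–254.
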